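# Simplifying the Asymptotic Theory of Coheterogeneity in Mendelian Randomization by Averaging Before Normalizing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mendelian randomization (MR) for one outcome can be strengthened by a second outcome that has largely the same valid instruments. To find such an outcome, Chattopadhyay and Chatterjee (2026) proposed a coheterogeneity statistic, which is a bias-corrected correlation of Wald ratios with estimated weights. Their main theorem gives consistency, asymptotic normality and consistent variance estimation when the number of instruments grows more slowly than the sample size. We give a short, self-contained proof of the whole theorem under the same conditions. If the sums over instruments are formed before any normalizing or centering, the statistic becomes one fixed smooth function of seven averages. The chain rule then gives a single gradient estimate, which together with Lyapunov's theorem yields all three conclusions. The proof needs no lemma on the estimated weights, no moment calculation for the Wald ratios and no Hessian of growing dimension.

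**Key Words:** Coheterogeneity; Delta method; Estimated weights; Many instruments; Mendelian randomization.

## 1 Introduction

As genome-wide association studies (GWAS) have grown, MR analyses have come to use many genetic variants as instruments, and their theory increasingly lets the number of instruments grow with the sample size (Zhao et al., 2020; Ye et al., 2021). Many of these variants also affect the outcome through pathways that bypass the exposure. Such pleiotropy spreads out the variant-specific estimates of the causal effect, much as heterogeneity spreads out the studies in a meta-analysis (DerSimonian and Laird, 1986). Chattopadhyay and Chatterjee (2026), henceforth CC, measure how closely these deviations agree across two outcomes. They use the resulting *coheterogeneity* statistic to choose an auxiliary outcome, and their Theorem 1 justifies its tests and confidence intervals.

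The only earlier proof of that theorem known to us is their own (CC, Appendix A.1 and Section S1.2). It works with normalized weights and centered ratios, so every summand depends on the data at all $K$ instruments. Three arguments are used to handle this dependence. An auxiliary lemma compares the estimated weights with the population weights. Consistency is then obtained by splitting each moment into weight-estimation, linear and quadratic errors, which are bounded separately. Finally, the statistic is expanded to second order in $3K$ variables, with different estimates for the diagonal and off-diagonal blocks of the Hessian.

For an ordinary sample correlation, the dependence caused by centering is classically removed by writing the statistic as a smooth function of raw sample means. See Bhattacharya and Ghosh (1978) for the general framework and Pinelis and Molzon (2016) for Pearson's coefficient. Compactness is a standard way of making the resulting expansion uniform (Kasy, 2015). The gradient formula we use is an elementary analogue of the rule for differentiating a function of an empirical measure (Carmona and Delarue, 2018, Proposition 5.35). We borrow these ideas but do not rely on any theorem from these works.

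In this article, we show that the same device also absorbs the estimated weights and the bias correction. Once the total weight is treated as one more average, each summand depends on a single instrument, and one application of the chain rule replaces the three arguments above. From CC we retain the bound on the total squared GWAS error and the plan of applying Lyapunov's theorem to a linear approximation. Section 2 states the theorem, and Appendix A gives the conditions and the complete proof.

## 2 Methods

### 2.1 Background Setup and Notations

We follow the setting of CC. There is an exposure $X$ with GWAS sample size $N$, and there are two outcomes $Y_1,Y_2$ with sample sizes $\kappa_1N,\kappa_2N$ for fixed $\kappa_l>0$. The outcome samples may overlap each other but not the exposure sample. All probability statements are conditional on a selected set of $K=K_N$ instruments, and all sums run over $1,\dots,K$.

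For instrument $k$, let $\mathbf b_k=(\beta_{X,k},\beta_{Y_1,k},\beta_{Y_2,k})^\top$ be the true associations, let $\hat{\mathbf b}_k$ be their estimates, and put $\Omega_k=\operatorname{Cov}\{\sqrt N(\hat{\mathbf b}_k-\mathbf b_k)\}$. Write $\mathbf b$ and $\hat{\mathbf b}$ for the stacked vectors. For $u=(x,y_1,y_2)^\top$ with $x\ne0$, set $r(u)=(y_1/x,\;y_2/x)^\top$. The Wald ratios and their population values are

$$
\hat\theta_{l,k}=r_l(\hat{\mathbf b}_k),\qquad r_l(\mathbf b_k)=\theta_l+\alpha_{l,k},\qquad l=1,2,
$$

where $\theta_l$ is the causal effect and $\alpha_{l,k}$ is the pleiotropic deviation.

Let $s_k/N$ be the sampling variance of the exposure estimate, and let $S_k/N$ be the $2\times2$ sampling covariance of the outcome estimates. The first-order, or delta-method, covariance of the two ratios is $V_k(\mathbf b_k)/N$, where

$$
V_k(u)=x^{-2}\{S_k+s_k\,r(u)r(u)^\top\}.
$$

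Its entries are denoted by $\sigma_{1,k}^2,\sigma_{2,k}^2,\sigma_{12,k}$, and those of the plug-in estimate $V_k(\hat{\mathbf b}_k)/N$ by $\hat\sigma_{1,k}^2,\hat\sigma_{2,k}^2,\hat\sigma_{12,k}$.

For the standardized effects considered by CC, $s_k=1$, $S_{k,ll}=1/\kappa_l$ and $S_{k,12}=\rho_s(S_{k,11}S_{k,22})^{1/2}$, where $\rho_s$ is the error correlation due to sample overlap. More generally, $s_k$, $S_k$ and $\Omega_k$ may vary with $k$ and $N$, and may be functions of $u$ whose values at $\mathbf b_k$ are the population quantities. We then use the two conventions on which the proof of CC also rests: plug-in formulas are smooth, and sampling variances have exact order $N^{-1}$. Precisely, on a ball of fixed radius about $\mathbf b_k$, these functions and their first two derivatives are bounded, $s_k\ge0$, and $S_{k,ll}$ is bounded away from zero, uniformly in $k$ and $N$. These conventions hold automatically in the standardized case.

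### 2.2 The Coheterogeneity Statistic

The precision weights are proportional to $(\sigma_{1,k}\sigma_{2,k})^{-1}$. With $h_k=(V_{k,11}V_{k,22})^{-1/2}$, the population and estimated weights are therefore

$$
w_k=\frac{h_k(\mathbf b_k)}{\sum_j h_j(\mathbf b_j)},\qquad
\hat w_k=\frac{h_k(\hat{\mathbf b}_k)}{\sum_j h_j(\hat{\mathbf b}_j)}.
$$

Put $\tilde\alpha_{l,k}=\alpha_{l,k}-\sum_jw_j\alpha_{l,j}$. The target is $\rho_{CH}^{(N)}=C_{12}/(\tau_1\tau_2)$, where

$$
C_{12}=\sum_k w_k\tilde\alpha_{1,k}\tilde\alpha_{2,k},\qquad
\tau_l^2=\sum_k w_k\tilde\alpha_{l,k}^2. \tag{1}
$$

Put $\Delta_{l,k}=\hat\theta_{l,k}-\sum_j\hat w_j\hat\theta_{l,j}$. The estimator is $\hat\rho_{CH}^{(N)}=\hat C_{12}/(\hat\tau_1\hat\tau_2)$, where

$$
\hat C_{12}=\sum_k\hat w_k(\Delta_{1,k}\Delta_{2,k}-\hat\sigma_{12,k}),\qquad
\hat\tau_l^2=\max\Big\{0,\ \sum_k\hat w_k(\Delta_{l,k}^2-\hat\sigma_{l,k}^2)\Big\}. \tag{2}
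$$

These formulas define a map $T_N$ with $\hat\rho_{CH}^{(N)}=T_N(\hat{\mathbf b})$. Let $\nabla_kT_N$ be its gradient in the three associations of instrument $k$, including their effect on the weights. With $\hat\Omega_k$ denoting $\Omega_k$ evaluated at $\hat{\mathbf b}_k$, define

$$
\sigma_N^2=\sum_k\nabla_kT_N(\mathbf b)^\top\Omega_k\nabla_kT_N(\mathbf b),\qquad
\hat\sigma_N^2=\sum_k\nabla_kT_N(\hat{\mathbf b})^\top\hat\Omega_k\nabla_kT_N(\hat{\mathbf b}). \tag{3}
$$

The estimators may be given any value when their formulas are undefined, since the proof shows that this event has vanishing probability.

**Theorem 1** (Consistency and asymptotic normality; CC, Theorem 1). *Assume Conditions (C1)–(C6) of Appendix A.1, and let $N\to\infty$.*

(i) **Consistency.** $\hat\rho_{CH}^{(N)}-\rho_{CH}^{(N)}\xrightarrow{p}0$.

(ii) **Asymptotic normality.** *With $\sigma^{*2}=\lim K\sigma_N^2$,*

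$$
\sqrt{NK}\,\big(\hat\rho_{CH}^{(N)}-\rho_{CH}^{(N)}\big)\xrightarrow{d}\mathcal N(0,\sigma^{*2}).
$$

(iii) **Variance estimation.** *We have $K\hat\sigma_N^2\xrightarrow{p}\sigma^{*2}$ and $\sqrt N(\hat\rho_{CH}^{(N)}-\rho_{CH}^{(N)})/\hat\sigma_N\xrightarrow{d}\mathcal N(0,1)$. In particular, the interval $\hat\rho_{CH}^{(N)}\pm z_{1-\alpha/2}\hat\sigma_N/\sqrt N$ contains $\rho_{CH}^{(N)}$ with probability tending to $1-\alpha$.*

The proof also gives the following two refinements, which are verified in Appendix A.3.

*Remark 1 (Weaker conditions).* In (C2), moments of any fixed order greater than two can replace the fourth moments. The bound $o(N^{-1/2})$ on the scaled selection bias can be relaxed to $o(K^{-1/2})$.

*Remark 2 (Estimated sample overlap).* Writing the estimator as $T_N(\hat{\mathbf b})$ holds $\rho_s$ fixed, whereas in practice it is estimated. Parts (i) and (ii) remain true if (2) is computed with any $\hat\rho_s=O_p(1)$, however it depends on the data. Part (iii) also remains true provided that $\max_k\|\hat\Omega_k-\Omega_k\|\xrightarrow{p}0$. For standardized effects, this last requirement is just consistency of $\hat\rho_s$.

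## 3 Discussion

In summary, the coheterogeneity statistic is a fixed smooth function of seven averages, and Theorem 1 follows by differentiating this representation once. The estimated weights need no separate treatment, because they sit inside the quantities being averaged.

The argument also avoids two delicate points in a direct expansion of (2). A Wald ratio need not have a mean or a variance, and the weights $\hat w_k$ depend on the errors that they multiply. We take expectations only of the GWAS errors, with nonrandom coefficients, so neither point arises.

Like Theorem 1 itself, the proof is conditional on the selected instruments and assumes that their strength is bounded below. We have not addressed the supplementary results of CC on weak instruments or on the genome-wide parameter.

## Appendix A. Regularity conditions and proofs

### A.1 Regularity conditions

The conditions are those of CC. Here and below, all bounds and Lipschitz constants are uniform in $k$ and in all sufficiently large $N$.

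- **(C1)** *Growing instrument set.* $K\to\infty$ and $K/N\to0$.
- **(C2)** *Independence, moments and selection bias.* The $\hat{\mathbf b}_k$ are independent, and $\sqrt N(\hat{\mathbf b}_k-\mathbf b_k)=\mathbf Z_k+\boldsymbol\delta_k$. Here $\mathbf Z_k$ has mean zero and covariance $\Omega_k$, and $\mathbb E\|\mathbf Z_k\|^4$ is bounded. The $\boldsymbol\delta_k$ are nonrandom, with $\max_k\|\boldsymbol\delta_k\|=o(N^{-1/2})$.
- **(C3)** *Instrument strength.* $c_x\le|\beta_{X,k}|\le C_x$ for positive constants $c_x,C_x$.
- **(C4)** *Bounded effects.* The $\theta_l$ are fixed and the $\alpha_{l,k}$ are bounded.
- **(C5)** *Non-degenerate heterogeneity.* $\tau_1,\tau_2\ge\tau_{\min}$ for a constant $\tau_{\min}>0$.
- **(C6)** *Limiting variance.* $K\sigma_N^2\to\sigma^{*2}\in(0,\infty)$.

Besides Markov's inequality and Slutsky's lemma, the only probabilistic result we use is Lyapunov's theorem (Billingsley, 1995, Theorem 27.3). Suppose that for each $N$ the variables $\xi_1,\dots,\xi_K$ are independent with mean zero. If $\sum_k\mathbb E\xi_k^2\to v\in(0,\infty)$ and $\sum_k\mathbb E|\xi_k|^{2+\gamma}\to0$ for some $\gamma>0$, then $\sum_k\xi_k\xrightarrow{d}\mathcal N(0,v)$.

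### A.2 Proof of Theorem 1

The letter $L$ denotes a finite constant that may change from line to line.

***Step 1. Seven averages.*** For $\mathbf u=(u_1,\dots,u_K)$, define

$$
f_k=h_k\cdot\big(1,\ \ r,\ \ rr^\top-N^{-1}V_k\big),\qquad
M(\mathbf u)=\frac1K\sum_k f_k(u_k).
$$

The values are triples $m=(p,q,R)$ consisting of a scalar, a 2-vector and a symmetric $2\times2$ matrix, which we regard as points of $\mathbb R^7$. Set

$$
\Gamma(m)=\frac Rp-\frac{qq^\top}{p^2},\qquad
F(m)=\frac{\Gamma_{12}(m)}{\sqrt{\Gamma_{11}(m)\Gamma_{22}(m)}}.
$$

The function $F$ does not depend on $N$, and it is smooth on the open set $\mathcal D=\{p>0,\ \Gamma_{11}>0,\ \Gamma_{22}>0\}$.

Division by $p$ normalizes the weights, and a weighted covariance is the weighted second moment minus the product of the weighted means. Hence the entries of $\Gamma(M(\hat{\mathbf b}))$ are exactly the three sums in (2). The same algebra holds at any argument, and on $\mathcal D$ the truncation in (2) has no effect. Thus

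$$
T_N(\mathbf u)=F(M(\mathbf u))\qquad\text{whenever }M(\mathbf u)\in\mathcal D. \tag{4}
$$

Let $m_N$ be $M(\mathbf b)$ with the terms $N^{-1}V_k$ omitted. Since centering removes $\theta_l$, the entries of $\Gamma(m_N)$ are the three sums in (1). Therefore $F(m_N)=\rho_{CH}^{(N)}$.

***Step 2. The gradient estimate.*** By (C3) and (C4), on a ball of small fixed radius $\varepsilon$ about $\mathbf b_k$, the vector $u$ is bounded and $|x|\ge c_x/2$. On this ball $r$ and $V_k$ are bounded together with their first two derivatives, and $V_{k,ll}\ge S_{k,ll}/x^2$ is bounded away from zero. It follows that $h_k$ lies between two positive constants there, and that $f_k$ and its Jacobian $Df_k$ are bounded and Lipschitz.

The points $m_N$ are therefore bounded, with first coordinate bounded away from zero. By (C5), they also satisfy $\Gamma_{ll}(m_N)\ge\tau_{\min}^2$, so they lie in one compact subset of $\mathcal D$. After decreasing $\varepsilon$, the ball of radius $\varepsilon$ about $m_N$ lies in $\mathcal D$, and $F$ and $\nabla F$ are bounded and Lipschitz on it. Since $\|M(\mathbf b)-m_N\|\le L/N$, identity (4) gives

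$$
T_N(\mathbf b)=\rho_{CH}^{(N)}+O(N^{-1}). \tag{5}
$$

Write $e_k=\hat{\mathbf b}_k-\mathbf b_k$ and $\eta=(K^{-1}\sum_k\|e_k\|^2)^{1/2}$, so that $K^{-1}\sum_k\|e_k\|\le\eta$. Condition (C2) gives $\mathbb E\eta^2\le L/N$. By Markov's inequality and (C1),

$$
\eta^2=O_p(N^{-1}),\qquad \max_k\|e_k\|\le\sqrt K\,\eta=o_p(1). \tag{6}
$$

With probability tending to one, every $\mathbf u$ on the segment from $\mathbf b$ to $\hat{\mathbf b}$ therefore satisfies

$$
\|u_k-\mathbf b_k\|\le\|e_k\|<\varepsilon\ \text{ for all }k,\qquad
\|M(\mathbf u)-M(\mathbf b)\|\le L\eta,\qquad
\|M(\mathbf u)-m_N\|<\varepsilon .
$$

We work on this event from now on. Applying the chain rule to (4) gives

$$
a_k(\mathbf u):=K\,\nabla_kT_N(\mathbf u)=Df_k(u_k)^\top\,\nabla F(M(\mathbf u)).
$$

Both $Df_k$ and $\nabla F$ are bounded and Lipschitz on the balls above. Hence the nonrandom vectors $a_k:=a_k(\mathbf b)$ are bounded, and everywhere on the segment

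$$
\|a_k(\mathbf u)-a_k\|\le L\,(\|e_k\|+\eta). \tag{7}
$$

***Step 3. Consistency and asymptotic normality.*** By the mean value theorem,

$$
T_N(\hat{\mathbf b})-T_N(\mathbf b)=\frac1K\sum_k a_k(\mathbf u)^\top e_k
$$

for some $\mathbf u$ on the segment. By (7), replacing $a_k(\mathbf u)$ with $a_k$ changes the right side by at most $LK^{-1}\sum_k(\|e_k\|+\eta)\|e_k\|\le2L\eta^2$. Together with (5) and (6), this gives

$$
\hat\rho_{CH}^{(N)}-\rho_{CH}^{(N)}=\frac1K\sum_k a_k^\top e_k+O_p(N^{-1}). \tag{8}
$$

The average in (8) is at most $L\eta=o_p(1)$ in absolute value, which proves (i).

Now substitute $e_k=(\mathbf Z_k+\boldsymbol\delta_k)/\sqrt N$ and put $\xi_k=a_k^\top\mathbf Z_k/\sqrt K$. Then

$$
\sqrt{NK}\,\big(\hat\rho_{CH}^{(N)}-\rho_{CH}^{(N)}\big)
=\sum_k\xi_k+O\big(\sqrt K\max_k\|\boldsymbol\delta_k\|\big)+O_p\big(\sqrt{K/N}\big). \tag{9}
$$

Both remainders vanish by (C1) and (C2). The $\xi_k$ are independent with mean zero, and (C2) and (C6) give

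$$
\sum_k\mathbb E\xi_k^2=\frac1K\sum_k a_k^\top\Omega_ka_k=K\sigma_N^2\to\sigma^{*2},
\qquad
\sum_k\mathbb E\xi_k^4\le\frac LK\to0 .
$$

Lyapunov's theorem and Slutsky's lemma prove (ii).

***Step 4. Variance estimation.*** By (6) and (7), $\max_k\|a_k(\hat{\mathbf b})-a_k\|=o_p(1)$. By (6) and the smoothness of the plug-in formula, $\max_k\|\hat\Omega_k-\Omega_k\|=o_p(1)$. Since $a_k$ and $\Omega_k$ are bounded, (3) gives

$$
|K\hat\sigma_N^2-K\sigma_N^2|
\le\max_k\big|a_k(\hat{\mathbf b})^\top\hat\Omega_k\,a_k(\hat{\mathbf b})-a_k^\top\Omega_ka_k\big|=o_p(1).
$$

Thus $K\hat\sigma_N^2\xrightarrow{p}\sigma^{*2}>0$ by (C6). The studentized limit and the coverage statement now follow from (ii) and Slutsky's lemma. ∎

### A.3 Proofs of Remarks 1 and 2

For Remark 1, note that (6) needs only bounded second moments and bounded $\boldsymbol\delta_k$. The bias term in (9) vanishes when $\max_k\|\boldsymbol\delta_k\|=o(K^{-1/2})$. Bounded moments of order $2+\gamma$ give $\sum_k\mathbb E|\xi_k|^{2+\gamma}\le LK^{-\gamma/2}\to0$, so Lyapunov's theorem still applies.

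For Remark 2, note that $\rho_s$ appears in $V_k$ only in the off-diagonal entry. It therefore leaves $h_k$ unchanged and enters $f_k$ linearly, with the factor $N^{-1}$. Replacing it by $\hat\rho_s=O_p(1)$ changes $f_k(\hat{\mathbf b}_k)$ and $Df_k(\hat{\mathbf b}_k)$ by $O_p(N^{-1})$, uniformly in $k$. Since $F$ and $\nabla F$ are bounded and Lipschitz near $m_N$, the statistic and the vectors $a_k(\hat{\mathbf b})$ also change by $O_p(N^{-1})$. Hence (8) still holds, and Step 4 applies whenever $\max_k\|\hat\Omega_k-\Omega_k\|=o_p(1)$. ∎
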